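\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dfn}{\stackrel{\triangle}{=}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Patterns of i.i.d.\ Sequences and Their Entropy:\\
The Entropy Decrease to Within a Universal Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{pattern} of a sequence records which positions hold equal symbols and discards the names of the symbols. For every independent and identically distributed (i.i.d.)\ source of finite entropy and every block length $n\ge3$, the decrease from the i.i.d.\ block entropy to the pattern entropy is determined to within an absolute constant factor. The formula has two terms, one over bins of nearly equal probabilities and one over pairs of adjacent letters. It remains valid when the decrease is exponentially small. A refinement over groups of consecutive bins attains any prescribed relative accuracy. The fixed sources whose decrease vanishes, and those whose decrease is bounded, are characterized. For a geometric distribution, the decrease is a positive periodic function of $\ln n$ up to a vanishing error. The exact leading coefficient is found for the Zipf distribution, and a sharp threshold for the linear distribution.
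\end{abstract}

\section{Introduction}

The pattern $\Psi(x^n)$ of a sequence $x^n$ is obtained by renaming its distinct symbols $1,2,\ldots$ as they first appear. Thus \emph{entente} has the pattern $1231231$. Patterns arise in compression over unknown alphabets \cite{osz}. If $X^n$ is i.i.d.\ with $H(X)<\infty$ and $\Psi^n=\Psi(X^n)$, the saving from describing only the pattern is the \emph{entropy decrease}
\begin{equation}
 D_n\dfn nH(X)-H(\Psi^n)=H(X^n\mid\Psi^n).
\end{equation}

For a fixed source, $D_n=o(n)$ \cite{gw,osvz}. Shamir derived general bounds on $H(\Psi^n)$ by grouping the letter probabilities into bins \cite{s1}, and then refined them and applied them to several distributions \cite{s2}. The resulting upper and lower bounds on $D_n$ can have different orders. For the geometric distribution they are $O((\ln\ln n)^2)$ and, for part of the parameter range, $\Omega(1/\ln\ln n)$. Whether $D_n$ vanishes for this source is left open in \cite{s2}. For the Zipf distribution, the two bounds have the same order but different coefficients.

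Later work treats related quantities. The entropy of the multiset of letter counts was determined up to logarithmic factors in \cite{ho}. Randomly permuted product measures were compared with i.i.d.\ measures in \cite{hn}. Closer to the present problem is the inference of a hidden matching between two random point sets. Fan, Wee and Yang \cite{fwy} approximate its posterior marginals locally, for points on an interval with a density bounded above and below. Woo \cite{woo} expresses its entropy rate, for a displaced Poisson process of low intensity, through the entropy of exchanging two points. In the pattern problem the letter probabilities are arbitrary, and letters need not occur.

This paper bounds $D_n$ with a \emph{relative} error that is uniform over all sources of finite entropy and all $n\ge3$. The main result is
\[
 (M+J)/C\le D_n\le C(M+J),
\]
where $C$ is an absolute constant, $M$ is a sum over bins, and $J$ is a sum of exchange entropies of adjacent letters. A second result attains relative error $C/t$ using groups of about $t$ occupied bins. These bounds settle the geometric case of \cite{s2} and close the gap in the Zipf coefficient.

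The quadratic grid and the packing of small probabilities are taken from \cite{s1,s2}. The new step is a bound on the cost of describing, given the pattern, which indices lie above a bin boundary. Where many letters are near the boundary, each index is compared with a threshold. Where few are near, the known number of letters above the boundary is used, so that errors come in pairs. The total cost is small enough to be absorbed into $M+J$, without widening the bins by a factor that grows with $n$.

Notation is fixed in Section~\ref{sec:pre}. Section~\ref{sec:gen} states the general bounds, and Section~\ref{sec:dist} their consequences. The respective proofs are in Sections~\ref{sec:genp} and~\ref{sec:distp}.

\section{Preliminaries}\label{sec:pre}

The alphabet $\Sigma=\{1,2,\ldots\}$ is finite or countable, with probabilities $\theta_1\ge\theta_2\ge\cdots>0$. Entropies are in nats, and $h_2$ is the binary entropy function. The letter $C$ denotes positive absolute constants, which are not optimized, and $x\asymp y$ means $y/C\le x\le Cy$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on a fixed source.

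Let $B_i$ be the set of positions of letter $i$ in $X^n$, and let $N_i=|B_i|$. The pattern is equivalent to the unordered family of nonempty sets $B_i$, called its \emph{classes}. Define
\[
 \lambda_i\dfn n\theta_i,\qquad s_i\dfn\sqrt{\lambda_i},\qquad
 \omega_i\dfn\min\{1,\lambda_i\},\qquad P_i\dfn1-(1-\theta_i)^n .
\]
Then $(1-1/e)\omega_i\le P_i\le\omega_i$. For $G\subseteq\Sigma$, write $\omega(G)=\sum_{i\in G}\omega_i$.

For $b=0,1,\ldots$, \emph{bin} $b$ is the set $\Sigma_b\dfn\{i:b\le s_i<b+1\}$. It has $k_b$ letters and total probability $\varphi_b$. The bin of letter $i$ is $b(i)$, and $\beta^n=(b(X_1),\ldots,b(X_n))$ is the \emph{bin sequence}. Letters of bin $0$ are \emph{small}. The other letters, $1,\ldots,m$, are \emph{large}. Let $N_*=\sum_{j>m}N_j$ and
\[
 \sigma\dfn n\varphi_0,\qquad \tau\dfn\sum_{j\ge m+2}\lambda_j,
 \qquad\text{so that } \tau\le\sigma\le\tau+1 .
\]

The first term of the bounds is $M\dfn M(\Sigma)$, where
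\begin{equation}
 M(G)\dfn\sum_{i\in G}P_i\ln\frac{\varphi_{b(i)}}{\theta_i}.
\end{equation}
For the second term, let $N,N'$ be the counts in $n$ trials of two letters with probabilities $a,a'$, where $a+a'\le1$. Their \emph{exchange entropy} is the finite sum
\begin{equation}
 g(a,a')\dfn E\left[\one\{N+N'\ge1\}\ln\left(1+(a/a')^{N'-N}\right)\right].
\end{equation}
It is symmetric in $a,a'$. Set $g(a,0)=0$. With the small letters packed into one, define
\begin{equation}
 g_i\dfn g(\theta_i,\theta_{i+1})\quad(i<m),\qquad
 g_m\dfn g(\theta_m,\varphi_0),\qquad J\dfn\sum_{i=1}^m g_i .
\end{equation}
If $m=0$, then $J=0$.

For $G\subseteq\Sigma$, let $D(G)\dfn H(X^n\mid\Psi^n,(B_j)_{j\notin G})$. Under this conditioning it remains to assign distinct letters of $G$ to the unnamed classes. By Bayes' rule,
\begin{equation}\label{eq:DG}
 D(G)=E\ln\sum_\pi\ \prod_{i\in G:\,N_i\ge1}\left(\frac{\theta_{\pi(i)}}{\theta_i}\right)^{N_i},
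\end{equation}
where $\pi$ runs over the injections of $\{i\in G:N_i\ge1\}$ into $G$. In particular, $D(\{i,j\})=g(\theta_i,\theta_j)$.

Two consequences will be used repeatedly. First, let $\mathcal G$ be a finite partition of $\Sigma$, and let $Y^n$ record the part containing each symbol of $X^n$. Given $(\Psi^n,Y^n)$, the assignments in different parts are independent. Hence
\begin{equation}\label{eq:split}
 D_n=H(Y^n\mid\Psi^n)+\sum_{G\in\mathcal G}D(G).
\end{equation}
Second,
\begin{equation}\label{eq:chain}
 D_n\stackrel{(a)}{\ge}\sum_iH(B_i\mid\Psi^n,B_1,\ldots,B_{i-1})
 \stackrel{(b)}{\ge}\sum_{i:\,i+1\in\Sigma}g(\theta_i,\theta_{i+1}),
\end{equation}
where $(a)$ is the chain rule, and $(b)$ conditions also on all $B_j$ with $j>i+1$.

Upper bounds on conditional entropies will be obtained from codes. A \emph{code} is a conditional probability assignment of total mass at most one, and its length is minus the logarithm of the assigned probability.

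\section{General Bounds}\label{sec:gen}

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for every source with $H(X)<\infty$ and every $n\ge3$,
\begin{equation}\label{eq:mult}
 nH(X)-C(M+J)\ \le\ H(\Psi^n)\ \le\ nH(X)-\frac{M+J}{C},
\end{equation}
and
\begin{equation}\label{eq:add}
 |D_n-M|\le C(J+\sigma).
\end{equation}
If, in addition, the numbers $0,s_1,s_2,\ldots$ are pairwise at least $\Lambda\ge2$ apart, then
\begin{equation}\label{eq:sparse}
 J\le D_n\le(1+Ce^{-\Lambda})J .
\end{equation}
\end{theorem}

The term $M$ is the cost of naming each observed letter within its bin. The term $J$ is the uncertainty in the order of adjacent letters, including letters in distant bins. By (\ref{eq:add}) and (\ref{eq:sparse}), the first gives the leading coefficient when $M\gg J+\sigma$, and the second when the letters are well separated. Unlike Theorems~1 and~2 of \cite{s2}, the bounds have no grid parameters to choose, and their two estimates of $D_n$ always have a bounded ratio.

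The size of the exchange entropies is given by the following lemma.

\begin{lemma}\label{lem:pair}
Let $n\ge3$ and $a\ge a'>0$ with $a+a'\le1$. Put $\rho=a/a'$, $\Delta=\sqrt{na}-\sqrt{na'}$ and $\kappa=1-\Delta^2/n$. Then
\begin{equation}\label{eq:gup}
 g(a,a')\le\min\left\{\kappa^n,\ h_2\left(\frac{a'}{a+a'}\right)\right\}.
\end{equation}
If $a'\ge1/n$, then
\begin{equation}\label{eq:glow}
 g(a,a')\ge\tfrac13\kappa^ne^{-2\Delta/\kappa},\qquad
 E\ln(1+\rho^{N'-N})\le\frac{g(a,a')}{1-e^{-na'}}\le2g(a,a').
\end{equation}
If $a'\ge1/n$ and $a+a'\le2/3$, then, with $1/0=\infty$,
\begin{equation}\label{eq:gform}
 g(a,a')\asymp\kappa^n\min\left\{1,\ \frac{1+1/\ln\rho}{(n^2aa')^{1/4}}\right\}.
\end{equation}
For any fixed $a>a'$, $g(a,a')=\Theta(\kappa^n/\sqrt n)$ as $n\to\infty$.
\end{lemma}

Since $\theta_i+\theta_{i+1}\le2/3$ for $i\ge2$, formula (\ref{eq:gform}) applies to every term of $J$ except possibly the first and the last.

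The constant factor in (\ref{eq:mult}) can be brought arbitrarily close to $1$ by treating several bins together. Fix an integer $t\ge1$, and number the nonempty bins of large letters $1,\ldots,R$ from the top. For $r=0,\ldots,t-1$, split the alphabet after the $u$th of these bins whenever $u<R$ and $u\equiv r\pmod t$. The small letters stay in the last group. This gives a partition $\mathcal G_r$ into groups of at most $t+1$ nonempty bins. Define
\[
 F_t\dfn\frac1t\sum_{r=0}^{t-1}\sum_{G\in\mathcal G_r}F(G),\qquad
 F(G)\dfn\begin{cases}M(G),&\omega(G)>16^t,\\ D(G),&\omega(G)\le16^t.\end{cases}
\]

\begin{theorem}\label{th:local}
For every source with $H(X)<\infty$, every $n\ge3$ and every $t\ge1$,
\begin{equation}
 |D_n-F_t|\le\frac Ct\,D_n .
\end{equation}
Using $M(G)$ in place of $F(G)$ for the group containing the small letters changes $F_t$ by at most $C\,16^t$.
\end{theorem}

After this replacement, every term of $F_t$ is either an explicit term $M(G)$ or a finite sum (\ref{eq:DG}) involving at most $16^t$ letters. Along any sequence of such sources with $D_n\to\infty$, a slowly growing $t$ therefore gives $D_n$ up to a factor $1+o(1)$. The finite sums become expensive to evaluate as $t$ grows.

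\section{Bounds for Some Distributions}\label{sec:dist}

\subsection{Small Alphabets and Fast Decaying Distributions}

The possibility that a fast decaying source has a vanishing decrease, as a small alphabet can, is raised in \cite{s2}. Theorem~\ref{th:main} decides when this happens. For consecutive letters, let $\delta_i=(\sqrt{\theta_i}-\sqrt{\theta_{i+1}})^2$ and $I_i=[\delta_i,\theta_{i+1}]$. The interval is empty if $\delta_i>\theta_{i+1}$.

\begin{theorem}\label{th:class}
Fix a source with $H(X)<\infty$, and let $n\to\infty$.
\begin{enumerate}
\item If the alphabet is finite with at least two letters, and the probabilities are distinct, then $D_n=\Theta\left(n^{-1/2}(1-\min_i\delta_i)^n\right)$.
\item $D_n\to0$ if and only if the probabilities are distinct and either the alphabet is finite or $\theta_{i+1}/\theta_i\to0$.
\item $D_n$ is bounded if and only if there is a finite $R$ such that every $y>0$ lies in at most $R$ of the intervals $I_i$.
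\end{enumerate}
\end{theorem}

Thus a vanishing decrease on an infinite alphabet requires decay faster than every geometric rate.

\subsection{Geometric Distribution}

Let $\theta_i=pq^{i-1}$, where $0<p<1$ and $q=1-p$. Let $a_r=H(B_1\mid\Psi^r)$, computed for a sequence of length $r$, with $a_0=0$. For $x>0$ define
\begin{equation}
 \Phi_p(x)\dfn\sum_{i\in\mathbb Z}\ \sum_{r\ge1}a_r\,e^{-xq^i}\frac{(xq^i)^r}{r!}.
\end{equation}

\begin{theorem}\label{th:geo}
The function $\Phi_p$ is finite, continuous and positive, and $\Phi_p(qx)=\Phi_p(x)$. For fixed $p$,
\begin{equation}\label{eq:geo1}
 H(\Psi^n)=nH(X)-\Phi_p(n)+O(n^{-1/2}).
\end{equation}
Moreover, for all $p\le1/2$ and $n\ge4/p^3$,
\begin{equation}\label{eq:geo2}
 \left|D_n-\frac1p\ln^2\frac1p\right|\le\frac Cp\ln\frac1p .
\end{equation}
\end{theorem}

The decrease therefore neither vanishes nor diverges. Its order lies strictly between the two bounds of \cite[Theorem~6]{s2}.

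\subsection{The Zipf Distribution}

Let $\theta_i=i^{-1-\gamma}/\zeta(1+\gamma)$, where $\gamma>0$.

\begin{theorem}\label{th:zipf}
Fix $\gamma$, and put $w=(n/\zeta(1+\gamma))^{1/(1+\gamma)}$. As $n\to\infty$,
\begin{equation}
 H(\Psi^n)=nH(X)-\Gamma\left(\frac{\gamma}{1+\gamma}\right)w\ln w+O(w).
\end{equation}
\end{theorem}

For $\gamma=1$, the bounds of \cite[Theorem~5]{s2} place the coefficient of $w\ln w$ between $1.46$ and $1.89$. Its value is $\sqrt\pi$.

\subsection{Linear Monotonic Distributions}

Consider $k$ letters with probabilities $(2i-1)/k^2$, $i=1,\ldots,k$, listed here in increasing order. Theorem~7 of \cite{s2} gives $D_n=o(1)$ for $k\le n^{1/3-\delta}$ with fixed $\delta>0$, and does not cover $n^{1/3-\delta}<k<n^{1/3+\delta}$. The transition lies inside this range.

\begin{theorem}\label{th:lin}
Let $k\ge6$ and $x\dfn n/(2k^3)\ge1$. Then $D_n\le Cke^{-x}$, and
\begin{equation}\label{eq:lin}
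 D_n\asymp k\,x^{-3/2}e^{-x}\qquad\text{if }x\le k .
\end{equation}
Consequently, as $k\to\infty$ with $x\ge1$, $D_n\to0$ if and only if $x-\ln k+\frac32\ln\ln k\to+\infty$, and $D_n\to\infty$ if and only if this expression tends to $-\infty$.
\end{theorem}

To first order, the threshold is $k=(3n/(2\ln n))^{1/3}$.

\section{General Bounds - Proofs}\label{sec:genp}

Throughout this section, $n\ge3$ and $H(X)<\infty$.

\subsection{Two Letters}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Write $g=g(a,a')$ and $\tilde g=E\ln(1+\rho^{N'-N})$. The proof uses the classical Bhattacharyya change of measure. Let $Q$ be the trinomial law under which each of the two letters has probability $\sqrt{aa'}/\kappa$. With $S=N-N'$ and $W=N+N'$, the original law of $(N,N')$ has density $\kappa^n\rho^{S/2}$ with respect to $Q$. Hence, for $f(z)=e^{z/2}\ln(1+e^{-z})$,
\begin{equation}\label{eq:tilt}
 \tilde g=\kappa^nE_Qf(S\ln\rho),\qquad
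 g=\kappa^nE_Q\left[f(S\ln\rho)\one\{W\ge1\}\right].
\end{equation}
The function $f$ satisfies
\[
 (\ln2)e^{-|z|/2}\le f(z)\le\min\{1,(1+|z|)e^{-|z|/2}\}.
\]
This gives $g\le\kappa^n$. Given the positions of the two letters and their pattern, the letter in the first of these positions determines the assignment. This gives the other bound in (\ref{eq:gup}).

Now let $a'\ge1/n$. Since $P(N'=0\mid N=0)\le e^{-na'}$,
\[
 g\ge(\ln2)P(N=0,N'\ge1)\ge(e^{na'}-1)(\ln2)P(W=0)=(e^{na'}-1)(\tilde g-g),
\]
which is the second part of (\ref{eq:glow}). Next, $E_QS^2=2n\sqrt{aa'}/\kappa$. The logarithmic mean of $\sqrt{na}$ and $\sqrt{na'}$ is at least their geometric mean, so $\frac12\ln\rho\le\Delta/(n^2aa')^{1/4}$. By Jensen's inequality,
\[
 2g\ge\tilde g\ge(\ln2)\kappa^n\exp\left(-\tfrac12\ln\rho\cdot E_Q|S|\right)
 \ge(\ln2)\kappa^ne^{-\Delta\sqrt{2/\kappa}} .
\]
This implies the first part of (\ref{eq:glow}).

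Under $Q$, $W$ is binomial with parameters $n$ and $u=2\sqrt{aa'}/\kappa\le a+a'$. Given $W=w$, $S$ is a sum of $w$ independent fair signs. By Stirling's formula, its point probabilities are at most $C/\sqrt{1+w}$. They are at least $1/(C\sqrt{1+w})$ at the points $|d|\le\sqrt w$ of the same parity as $w$.

Under the assumptions of (\ref{eq:gform}), $u\le2/3$, $nu\ge2$ and $nu\asymp n\sqrt{aa'}$. Put $L=1+1/\ln\rho$. The upper bound follows from $f\le1$, from $\sum_{d\in\mathbb Z}f(d\ln\rho)\le CL$, and from $E_Q(1+W)^{-1/2}\le(nu)^{-1/2}$. For the lower bound, the points $|d|\le1/\ln\rho$ give
\[
 E_Q[f(S\ln\rho)\mid W=w]\ge C^{-1}\min\{1,L/\sqrt w\}\qquad\text{for even }w\ge2 .
\]
The event that $W$ is even and $2\le W\le10nu$ has $Q$-probability at least
\[
 \frac{1+(1-2u)^n}{2}-e^{-2}-\frac1{10}\ge\frac{13}{27}-e^{-2}-\frac1{10}>\frac15 .
\]
This proves (\ref{eq:gform}). Finally, for fixed $a>a'$, the points $|d|\le1$ show that the conditional expectation is $\Theta(w^{-1/2})$ for all $w\ge1$, regardless of parity. Since $u$ is then fixed, the last claim follows.
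\end{proof}

If $a'\ge1/n$ and $\kappa\ge1/2$, then $\kappa^n\ge e^{-2\Delta^2}$, and (\ref{eq:glow}) gives
\begin{equation}\label{eq:near}
 g(a,a')\ge\tfrac13e^{-2\Delta^2-4\Delta}.
\end{equation}
Call a letter $i<m$ \emph{crowded} if $s_i-s_{i+1}\le1$, and let $\chi$ be the number of crowded letters. With $C_0=3e^6$, each crowded letter has $g_i\ge1/C_0$. Therefore
\begin{equation}\label{eq:crowd}
 \sum_{b\ge1:\,k_b\ge1}(k_b-1)\le\chi\le C_0\sum_{i<m}g_i\le C_0\min\{J,D_n\},
\end{equation}
where the last step uses (\ref{eq:chain}).

\subsection{A Single Bin}

\begin{lemma}\label{lem:bin}
For each nonempty bin,
\[
 0\le M(\Sigma_b)-D(\Sigma_b)\le\begin{cases}7(k_b-1),&b\ge1,\\2\sigma,&b=0.\end{cases}
\]
\end{lemma}

\begin{proof}
Name each class of bin $b$ independently, giving letter $i$ the probability $\theta_i/\varphi_b$. The mean length of this code is $M(\Sigma_b)$, which proves the left inequality.

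Let $b\ge1$ and $k=k_b$. Let $K$ be the number of observed letters of the bin. All sums in this paragraph run over the bin. There are $k!/(k-K)!$ injections in (\ref{eq:DG}), and under a uniformly chosen one each $\pi(i)$ is uniform. Thus
\begin{align*}
 D(\Sigma_b)&\stackrel{(a)}{\ge}E\ln\frac{k!}{(k-K)!}
 -\sum_i\lambda_i\Big(\ln\lambda_i-\frac1k\sum_j\ln\lambda_j\Big)\\
 &=E\ln\frac{k!}{(k-K)!}-\frac1k\sum_{i<j}(\lambda_i-\lambda_j)\ln\frac{\lambda_i}{\lambda_j}
 \ \stackrel{(b)}{\ge}\ EK\cdot\ln k-4(k-1).
\end{align*}
Here $(a)$ is Jensen's inequality. Step $(b)$ uses $k!/(k-K)!\ge k^K\,k!/k^k\ge k^Ke^{-(k-1)}$, and bounds each term of the double sum by $(2b+1)\cdot2/b\le6$. Probabilities within the bin differ by a factor of less than $4$, so
\[
 \ln(\varphi_b/\theta_i)\le\ln(4k-3)\le\ln k+3(k-1)/k .
\]
Hence $M(\Sigma_b)\le EK\cdot\ln k+3(k-1)$, and the claim for $b\ge1$ follows.

For $b=0$, let $\Psi_*$ be the pattern of the subsequence of small letters, and let $K$ be its number of classes. Then
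\begin{equation}\label{eq:D0}
 D(\Sigma_0)=\sum_{j>m}\lambda_j\ln\frac{\sigma}{\lambda_j}-H(\Psi_*\mid N_*).
\end{equation}
Describe $\Psi_*$ by a simple version of the code for small letters in \cite{s1}. One bit per position marks the first occurrences, and each repetition points to one of the $N_*$ positions. The length is $N_*\ln2+(N_*-K)\ln N_*$. For $N_*\ge1$,
\[
 (N_*-K)\ln(N_*/\sigma)\le N_*(N_*-1)/\sigma,
\]
and the right side has mean at most $\sigma$. Consequently,
\[
 H(\Psi_*\mid N_*)\le2\sigma+\sum_{j>m}(\lambda_j-P_j)\ln\sigma
 \le2\sigma+\sum_{j>m}(\lambda_j-P_j)\ln\frac{\sigma}{\lambda_j}.
\]
Substitution into (\ref{eq:D0}) completes the proof.
\end{proof}

\subsection{The Bin Sequence}

Let $A_c=B_1\cup\cdots\cup B_c$. Call $c$ a \emph{cut} if $c$ and $c+1$ are letters in different bins. Every cut satisfies $c\le m$, and the sets $A_c$ at the cuts determine $\beta^n$. As $c$ runs over the cuts, the points $s_c$ lie in distinct bins, and so do the points $s_{c+1}$. Hence, for every $s\ge0$,
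\begin{equation}\label{eq:five}
 \sum_{\text{cuts }c}e^{-|s-s_c|}\le5,\qquad \sum_{\text{cuts }c}e^{-|s-s_{c+1}|}\le5 .
\end{equation}
The first code treats each class separately.

\begin{lemma}\label{lem:thr}
If $y\ge1$ and $s_c\ge y\ge s_{c+1}$, then for every $G\subseteq\Sigma$,
\[
 H(A_c\mid\Psi^n,(B_j)_{j\notin G})\le e^2\sum_{i\in G}\omega_ie^{-|s_i-y|}.
\]
\end{lemma}

\begin{proof}
Put an unnamed class of size $r$ into $A_c$ with probability $1/(1+e^{y-r/y})$, independently of the other classes. A letter $i\le c$ has $\omega_i=1$, and its mean cost is at most
\[
 Ee^{y-N_i/y}\le\exp\left(y-\lambda_i(1-e^{-1/y})\right)\le e^{1/2-(s_i-y)} .
\]
The last step uses $y^2(1-e^{-1/y})\ge y-\frac12$ and $(s_i^2-y^2)(1-e^{-1/y})\ge(s_i^2-y^2)/(2y)\ge s_i-y$.

A letter $j>c$ has mean cost at most $e^{-y}E[\one\{N_j\ge1\}e^{N_j/y}]$. Since $\lambda_j(e^{1/y}-1)\le\lambda_j/y+\lambda_j/y^2\le s_j+1$,
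\[
 Ee^{N_j/y}\le e^{s_j+1},\qquad E[N_je^{N_j/y}]\le\lambda_je^{s_j+2}.
\]
The mean cost is therefore at most $e^2\omega_je^{-(y-s_j)}$.
\end{proof}

Across a wide gap this bound is much larger than $g_c$. The next proof uses a second code there.

\begin{lemma}\label{lem:cuts}
The following bounds hold:
\begin{equation}\label{eq:cuts}
 \sum_{\text{cuts }c<m}H(A_c\mid\Psi^n)\le C(J+\tau),\qquad
 H(\beta^n\mid\Psi^n)\le C(J+\tau).
\end{equation}
\end{lemma}

\begin{proof}
Let $V(y)=\sum_i\omega_ie^{-|s_i-y|}$. Let $U(y)$ be the part of this sum over the crowded letters and the letters $j\ge m+2$. The points $s_i$ of the uncrowded letters $i<m$ are more than $1$ apart, so they contribute at most $2/(1-e^{-1})<4$. Letters $m$ and $m+1$ contribute at most $2$. Thus $V(y)\le6+U(y)$.

For a cut $c<m$, put $u_c=U(s_c)+U(s_{c+1})$. By (\ref{eq:five}) and (\ref{eq:crowd}), $\sum_cu_c\le10(\chi+\tau)\le C(J+\tau)$. The first bound in (\ref{eq:cuts}) thus follows from
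\begin{equation}\label{eq:onecut}
 H(A_c\mid\Psi^n)\le C(g_c+u_c).
\end{equation}

\emph{Cuts with $u_c\ge1$.} Lemma~\ref{lem:thr} with $y=s_c$ gives $H(A_c\mid\Psi^n)\le e^2(6+u_c)\le7e^2u_c$.

\emph{Cuts with $u_c<1$.} Now $V(s_c),V(s_{c+1})\le7$. Letter $c$ is not crowded, so $\Delta=s_c-s_{c+1}>1$. Let $\rho=\theta_c/\theta_{c+1}$ and $\kappa=1-\Delta^2/n$. To each union $A$ of at most $c$ classes, assign a probability proportional to $\rho^{|A|}$.

Every such union can be obtained from $A_c$ by making one of three choices for each $i\le c$: keep $B_i$, delete it, or replace it by a nonempty $B_j$ with $j>c$. Indeed, the number of added classes is at most the number of removed classes plus the number of empty $B_i$ with $i\le c$. The code length is therefore at most
\[
 \sum_{i\le c}\ln\Big(1+\rho^{-N_i}+\sum_{j>c}\one\{N_j\ge1\}\rho^{N_j-N_i}\Big).
\]
Introduce a dummy letter $\circ$ with $\theta_\circ=s_\circ=N_\circ=0$. Let $\mathcal T$ consist of $\circ$ and the letters $j$ with $c<j\le m+1$. Subadditivity of $\ln(1+z)$ gives
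\begin{equation}\label{eq:exch}
 H(A_c\mid\Psi^n)\le\sum_{i\le c}\sum_{j\in\mathcal T}v_{ij}+\sum_{i\le c}\sum_{j\ge m+2}v'_{ij},
\end{equation}
where $v_{ij}=E\ln(1+\rho^{N_j-N_i})$ and $v'_{ij}=E[\one\{N_j\ge1\}\ln(1+\rho^{N_j-N_i})]$.

Define $d_{ij}=(s_i-s_c)+(s_{c+1}-s_j)\ge0$ and
\[
 \mu_{ij}=1-\theta_i(1-\rho^{-1/2})+\theta_j(\rho^{1/2}-1),
\]
so that $E\rho^{(N_j-N_i)/2}=\mu_{ij}^n$ and $\mu_{c,c+1}=\kappa$. Since $1-\rho^{-1/2}=\Delta/s_c$ and $\rho^{1/2}-1=\Delta/s_{c+1}$,
\[
 n(\kappa-\mu_{ij})=\Delta\left(\frac{s_i^2-s_c^2}{s_c}+\frac{s_{c+1}^2-s_j^2}{s_{c+1}}\right)\ge\Delta d_{ij}.
\]
It follows that
\begin{equation}\label{eq:mu}
 v_{ij}\stackrel{(a)}{\le}\mu_{ij}^n\le\kappa^ne^{-\Delta d_{ij}/\kappa}
 \stackrel{(b)}{\le}3g_c\,e^{-(d_{ij}-2)\Delta/\kappa},
\end{equation}
where $(a)$ uses $\ln(1+z)\le\sqrt z$, and $(b)$ is from (\ref{eq:glow}).

There is also the bound $v_{ij}\le v_{c,c+1}\le2g_c$. To see it, realize $(N_i,N_j)$ as the numbers of $n$ independent uniform points in $[0,\theta_i]$ and $(1-\theta_j,1]$. Passing to $(\theta_c,\theta_{c+1})$ can only decrease the first count and increase the second, and (\ref{eq:glow}) then applies. Use this bound for $d_{ij}<2$, and (\ref{eq:mu}) with $\Delta/\kappa>1$ for $d_{ij}\ge2$. In both cases,
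\begin{equation}\label{eq:v}
 v_{ij}\le3e^2g_c\,e^{-d_{ij}} .
\end{equation}

For $j\ge m+2$,
\[
 v'_{ij}\le E\left[N_j\rho^{(N_j-N_i)/2}\right]=\lambda_j\rho^{1/2}\mu_{ij}^{n-1}
 \stackrel{(a)}{\le}\lambda_j\rho\,\mu_{ij}^n
 \stackrel{(b)}{\le}\lambda_je^{2\Delta-\Delta^2}e^{-d_{ij}}\le e\lambda_je^{-d_{ij}} .
\]
Step $(a)$ holds because $\mu_{ij}$ is an average of $\rho^{-1/2}$, $1$ and $\rho^{1/2}$. Step $(b)$ uses (\ref{eq:mu}), $\kappa^n\le e^{-\Delta^2}$, and $\rho^{1/2}\le1+\Delta$, which holds since $s_{c+1}\ge1$. Summing in (\ref{eq:exch}),
\[
 H(A_c\mid\Psi^n)\le3e^2g_cV(s_c)\big(V(s_{c+1})+2\big)+eV(s_c)U(s_{c+1})\le C(g_c+u_c).
\]
This proves (\ref{eq:onecut}).

\emph{The cut $c=m$.} For the second bound in (\ref{eq:cuts}), it remains to describe $A_m$ when $m$ is a cut. The pattern and the sets $A_c$ at the earlier cuts are now known. If $C_0J+\tau\ge1$, Lemma~\ref{lem:thr} bounds the cost by $e^2(6+\chi+\tau)\le7e^2(C_0J+\tau)$.

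Otherwise $\chi=0$ and $\sigma<2$. Then $m=1$ or $m-1$ is a cut, so the classes of the letters $i<m$ can be set aside. Also $\varphi_0<\theta_m$, since $1\le\lambda_m\le\sigma<2$ would give $g_m\ge1/C_0$ by (\ref{eq:near}). Put $\rho=\theta_m/\varphi_0>1$. Choose $B_m$ among the remaining classes and the empty set, giving a candidate $B$ a probability proportional to $\rho^{|B|}$.

The cost is zero if $N_m+N_*=0$. In general there are at most $2+K'$ wrong candidates, where $K'$ counts the observed letters $j\ge m+2$. Each has weight at most $z=\rho^{N_*-N_m}$ relative to the true one. Since
\[
 1+(2+K')z\le(1+K')(1+z)^2\qquad\text{and}\qquad EK'\le\tau,
\]
the mean cost is at most $2g_m+\tau$.
\end{proof}

\subsection{The Two General Theorems}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply (\ref{eq:split}) to the partition into bins. Lemmas~\ref{lem:bin} and~\ref{lem:cuts} and (\ref{eq:crowd}) give
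\begin{equation}\label{eq:both}
 M-7C_0J-2\sigma\le D_n\le M+C(J+\tau).
\end{equation}
This proves (\ref{eq:add}). Write $M_0=M(\Sigma_0)$. Every $j\ge m+2$ has $\varphi_0/\theta_j\ge2$, so $\tau\le3M_0$. Hence (\ref{eq:both}) also gives $D_n\le C(M+J)$.

For the converse, each part of $M+J$ is bounded by $CD_n$. By (\ref{eq:chain}), $\sum_{i<m}g_i\le D_n$. By Lemma~\ref{lem:bin}, (\ref{eq:split}) and (\ref{eq:crowd}), $M-M_0\le(1+7C_0)D_n$. It remains to treat $M_0$ and $g_m$.

For $j\ge m+2$, both $j-1$ and $j$ are small, and
\[
 g(\theta_{j-1},\theta_j)\ge(\ln2)P(N_{j-1}=0,N_j\ge1)\ge(\ln2)(1-1/n)^nP_j\ge\lambda_j/8,
\]
because $(1-1/n)^n\ge8/27$. By (\ref{eq:chain}),
\begin{equation}\label{eq:tau}
 \tau\le8D_n .
\end{equation}
If $\sigma>2$, then $\sigma<2\tau$, and Lemma~\ref{lem:bin} gives $M_0\le D_n+4\tau\le33D_n$. If $0<\sigma\le2$, keep only the event $N_*=1$ in (\ref{eq:DG}):
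\[
 D_n\ge D(\Sigma_0)\ge\sigma(1-\varphi_0)^{n-1}H(X\mid X>m)\ge(1-2/n)^{n-1}M_0\ge M_0/9 .
\]
Thus $M_0\le33D_n$ in all cases.

Now let $m\ge1$. If $\tau=0$, then $g_m\le D_n$ by (\ref{eq:chain}). If $\tau\ge1$, then $g_m\le\ln2\le8D_n$ by (\ref{eq:tau}). Suppose that $0<\tau<1$, so that $\sigma<2$. Let $T$ consist of $B_1,\ldots,B_{m-1}$ and the unordered pair $\{B_m,\bigcup_{j>m}B_j\}$. Then $g_m=H(B_m\mid T)$, and $T$ leaves at most two choices for $B_m$.

Let $Z$ indicate that at least two distinct small letters occur. Its probability satisfies
\[
 z\dfn P(Z=1)\le\sum_{m<i<j}\lambda_i\lambda_j\le\sigma\tau<2 .
\]
On $\{Z=0\}$ the pattern is a function of $T$. Hence
\[
 P(Z=0)H(B_m\mid T,Z=0)\le H(X^n\mid\Psi^n,Z)\le D_n .
\]
It follows that
\begin{align*}
 g_m-D_n&\le h_2(z)+z\ln2\le z\ln\frac{e^2}{z}
 \stackrel{(a)}{\le}\sigma\tau\ln\frac{e^2}{\sigma\tau}\\
 &=\sigma\tau\ln\frac\sigma\tau+2\tau\sigma\ln\frac e\sigma
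 \stackrel{(b)}{\le}4M_0+2\tau\le CD_n .
\end{align*}
Step $(a)$ holds because $z\ln(e^2/z)$ increases on $(0,e]$. Step $(b)$ uses $\sigma\ln(e/\sigma)\le1$ and $\tau\ln(\sigma/\tau)\le\sum_{j\ge m+2}\lambda_j\ln(\sigma/\lambda_j)\le2M_0$. This completes the proof of (\ref{eq:mult}).

Under the assumption of (\ref{eq:sparse}) there are no small letters, so $J\le D_n$ by (\ref{eq:chain}). Every $c<m$ is a cut with $\Delta>1$, which is all that (\ref{eq:exch}) and (\ref{eq:v}) require. Bound $v_{c,c+1}$ by (\ref{eq:glow}) and the other terms by (\ref{eq:v}). Summing two geometric series,
\[
 H(A_c\mid\Psi^n)\le\frac{g_c}{1-e^{-\Lambda^2}}+3e^2g_c\left((1-e^{-\Lambda})^{-2}-1\right)\le(1+Ce^{-\Lambda})g_c .
\]
The sets $A_c$ determine $X^n$, so summing over $c$ proves (\ref{eq:sparse}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:local}]
Each cut $c<m$ is used by exactly one partition $\mathcal G_r$, and no other cut is used. By (\ref{eq:split}), (\ref{eq:cuts}), (\ref{eq:mult}) and (\ref{eq:tau}),
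\begin{equation}\label{eq:shift}
 0\le D_n-\frac1t\sum_r\sum_{G\in\mathcal G_r}D(G)
 \le\frac1t\sum_{\text{cuts }c<m}H(A_c\mid\Psi^n)\le\frac CtD_n .
\end{equation}
This averaging over shifts is a standard device from approximation algorithms \cite{hm}.

Let $G$ be a group. As in (\ref{eq:split}),
\[
 D(G)=H(\beta^n\mid\Psi^n,(B_j)_{j\notin G})+\sum_{\Sigma_b\subseteq G}D(\Sigma_b).
\]
Lemma~\ref{lem:thr} with $y=s_c$ and (\ref{eq:five}) bound the first term by $5e^2\omega(G)$. Together with Lemma~\ref{lem:bin}, this gives
\begin{equation}\label{eq:group}
 |D(G)-M(G)|\le C\omega(G).
\end{equation}
The second claim of the theorem follows.

In every bin, including bin $0$, $\varphi_b/\theta_i\ge\max\{1,\omega(\Sigma_b)/4\}$. Also $P_i\ge\omega_i/2$. If $\omega(G)>16^t$, convexity of $z\ln z$ and $4(t+1)\le8^t$ give
\[
 M(G)\ge\frac12\sum_{\Sigma_b\subseteq G}\omega(\Sigma_b)\ln\frac{\omega(\Sigma_b)}4
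 \ge\frac{\omega(G)}2\ln\frac{\omega(G)}{4(t+1)}\ge\frac{t\ln2}{2}\,\omega(G).
\]
By (\ref{eq:group}), $\sum_{G\in\mathcal G_r}|D(G)-F(G)|\le CM/t\le CD_n/t$ for each $r$. Combining this with (\ref{eq:shift}) proves the first claim.
\end{proof}

\section{Specific Distributions - Proofs}\label{sec:distp}

\subsection{Small Alphabets and Fast Decaying Distributions}

\begin{proof}[Proof of Theorem~\ref{th:class}]
\emph{Part 1.} For large $n$, every letter is large and alone in its bin. Then $M=0$, and the claim follows from (\ref{eq:mult}) and the last statement of Lemma~\ref{lem:pair}.

\emph{Part 2.} Two equal probabilities keep $D_n$ away from zero, by (\ref{eq:chain}) and (\ref{eq:near}). Suppose that $\theta_{i+1}\ge\varepsilon\theta_i$ for infinitely many $i$. At $n=\lceil1/\theta_{i+1}\rceil$ such a pair has $\Delta^2\le2/\varepsilon$. The same two bounds show that $D_n\not\to0$.

For sufficiency, Part 1 leaves only an infinite alphabet with distinct probabilities and $\theta_{i+1}/\theta_i\to0$. Then $m\to\infty$. Choose $i_0$ so that $\theta_{i+1}\le\theta_i/4$ for $i\ge i_0$. For large $n$, every large letter is alone in its bin and $\sigma\le2$. Thus $M\le2H(X\mid X>m)$. This tends to zero, because the positive integer $X-m$ has conditional mean tending to $1$.

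For $J$, use (\ref{eq:gup}). Each $g_i$ with $i<i_0$ tends to zero. For $i_0\le i<m$, $g_i\le e^{-\lambda_i/4}$ and $\lambda_i\ge4^{m-1-i}\lambda_{m-1}$. Since $\lambda_{m-1}\ge\theta_{m-1}/\theta_m\to\infty$, the sum of these terms tends to zero. Finally, $g_m\le h_2(\varphi_0/(\theta_m+\varphi_0))\to0$. Hence $M+J\to0$, and (\ref{eq:mult}) applies.

\emph{Part 3.} A point $y>1/3$ lies in at most two intervals. For $y\le1/3$, take $n=\lceil1/y\rceil$. Each $i$ with $y\in I_i$ has $\lambda_{i+1}\ge1$, $\Delta^2\le4/3$ and $\kappa\ge2/3$. By (\ref{eq:chain}) and (\ref{eq:near}), there are at most $CD_n$ such indices. This proves necessity.

Conversely, suppose that every $y>0$ lies in at most $R$ intervals. If $\theta_i$ and $\theta_{i+1}$ both lie in $[y,2y]$, then $y\in I_i$. So each interval $[y,2y]$ holds at most $R+1$ letters. Summing over dyadic intervals below $1/n$ shows that $\sigma$ and $\sum_{j>m}\lambda_j\ln(1/\lambda_j)$ are bounded, and hence so is $M(\Sigma_0)$. A crowded letter $i$ has $1/n\in I_i$, so $\chi\le R$. Since $M(\Sigma_b)\le k_b\ln(4k_b-3)$ for nonempty bins $b\ge1$, (\ref{eq:crowd}) shows that $M$ is bounded.

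If $y<\delta_i\le2y$, then either $2y\in I_i$ or $y<\theta_i\le8y$. At most $4R+3$ indices satisfy this. Taking $y=2^u/n$ and using $g_i\le e^{-n\delta_i}$ for the uncrowded letters $i<m$,
\[
 J\le(R+1)\ln2+(4R+3)\sum_{u\ge0}e^{-2^u}.
\]
By (\ref{eq:mult}), $D_n$ is bounded.
\end{proof}

\subsection{Geometric Distribution}

\begin{proof}[Proof of Theorem~\ref{th:geo}]
Fix $p$. For large $r$, apply Lemma~\ref{lem:thr} at length $r$, with $c=1$ and $y=(s_1+s_2)/2$. Since $\omega(\Sigma)\le r$,
\[
 a_r\le e^2r\exp\left(-\tfrac12\sqrt{rp}\,(1-\sqrt q)\right).
\]
If $W$ is binomial or Poisson with mean $\mu$, then $P(W\le\mu/2)\le e^{-\mu/8}$. Hence there is $\eta=\eta(p)>0$ such that
\begin{equation}\label{eq:aW}
 Ea_W=O\left(\min\{\mu,e^{-\eta\sqrt\mu}\}\right).
\end{equation}
The series for $\Phi_p$ therefore converges uniformly on compact subsets of $(0,\infty)$. It is positive because $a_1=h_2(p)>0$. Shifting $i$ gives $\Phi_p(qx)=\Phi_p(x)$.

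Given $B_1,\ldots,B_i$, the remaining positions carry an i.i.d.\ sequence from the same geometric distribution, shifted by $i$. Their number $W_i$ is binomial with parameters $n$ and $q^i$. The chain rule gives
\[
 D_n=\sum_{i\ge0}Ea_{W_i},
\]
since the remainder after $i$ terms is at most $nq^iH(X)$. Sums of this form are familiar from the analysis of digital trees \cite{szp}.

By (\ref{eq:aW}), the terms with $nq^i>n^{1/4}$ contribute $O(n^{-1/2})$ to both $D_n$ and $\Phi_p(n)$. Le Cam's inequality \cite{lecam} states that the binomial law with parameters $n,u$ is within total variation distance $nu^2$ of the Poisson law with mean $nu$. The $a_r$ are bounded, so the remaining terms of the two series differ in total by
\[
 O\Big(\sum_{i:\,nq^i\le n^{1/4}}nq^{2i}\Big)=O(n^{-1/2}).
\]
This proves (\ref{eq:geo1}).

In the proof of (\ref{eq:geo2}), all implied constants are absolute. Let $\ell=\ln(1/q)$, so that $1/\ell\le1/p$ and $1/\ell=1/p+O(1)$. The numbers $\ln\lambda_i$ are spaced by $\ell$, and bin $b\ge1$ has length $2\ln(1+1/b)$ on this scale. By assumption, $s_1\ge2/p\ge1/\ell+1$. Thus, for $1\le b\le1/\ell$,
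\[
 k_b=\frac2{\ell b}+O\left(1+\frac1{\ell b^2}\right),\qquad k_b\asymp\frac1{\ell b},
\]
and
\[
 M(\Sigma_b)=k_b\left(1+O(e^{-b^2})\right)\left(\ln\frac1{\ell b}+O(1)\right).
\]
Since $\sum_{b\le L}b^{-1}\ln(L/b)=\frac12\ln^2L+O(1+\ln L)$, these bins contribute $p^{-1}\ln^2(1/p)+O(p^{-1}\ln(1/p))$ to $M$.

Bins with $b>1/\ell$ hold at most three letters, and those with $b>2/\ell$ hold at most one. Together they contribute $O(1/p)$. Next, $\sigma\le1/p$ and $M(\Sigma_0)\le\sigma H(X)=O(p^{-1}\ln(1/p))$. Finally, (\ref{eq:gup}) gives $g_i\le e^{-\lambda_ip^2/4}$ for $i<m$. There are $O(p^{-1}\ln(1/p))$ letters with $1\le\lambda_i\le4/p^2$, and the larger letters contribute $O(1/p)$ to $J$. Now (\ref{eq:add}) yields (\ref{eq:geo2}).
\end{proof}

\subsection{The Zipf Distribution}

\begin{proof}[Proof of Theorem~\ref{th:zipf}]
Let $\alpha=1/(1+\gamma)$, so that $\lambda_i=(w/i)^{1/\alpha}$. Then $m=\lfloor w\rfloor$, $\sigma=\Theta(w)$ and $J\le w\ln2$. By (\ref{eq:add}), $D_n=M+O(w)$.

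For $i>m$, $\varphi_0/\theta_i=\sigma(i/w)^{1/\alpha}$. For $i\le m$ and $b=b(i)$, $\varphi_b/\theta_i\asymp k_b$. This bin is the nonempty set of integers in $(w(b+1)^{-2\alpha},wb^{-2\alpha}]$. Hence $k_b\le w$, and $k_b$ is at least half the length of this interval, which is $\Theta(wb^{-2\alpha-1})$. Also $b\le(w/i)^{1/(2\alpha)}$. In both cases,
\[
 \ln\frac{\varphi_{b(i)}}{\theta_i}=\ln w+O\left(1+\left|\ln\frac iw\right|\right).
\]
Comparison with an integral shows that $\sum_i\omega_i(1+|\ln(i/w)|)=O(w)$. Therefore $M=(\ln w)\sum_iP_i+O(w)$.

The remaining sum is the classical mean number of distinct letters \cite{karlin}. Since $0\le e^{-\lambda_i}-(1-\theta_i)^n\le\theta_i\lambda_ie^{-\lambda_i}\le\theta_i$, and the integrand below is monotone,
\[
 \sum_iP_i=\int_0^\infty\left(1-e^{-(w/z)^{1/\alpha}}\right)dz+O(1)=\Gamma(1-\alpha)\,w+O(1).\qedhere
\]
\end{proof}

\subsection{Linear Monotonic Distributions}

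\begin{proof}[Proof of Theorem~\ref{th:lin}]
The smallest mean count is $n/k^2=2xk$, so all letters are large. For $1\le i<k$, the adjacent probabilities $a=(2i+1)/k^2$ and $a'=(2i-1)/k^2$ have
\[
 \Delta^2=\frac{8xk}{(\sqrt{2i+1}+\sqrt{2i-1})^2},\qquad
 \frac{xk}i\le\Delta^2\le\frac{xk}i\left(1+\frac C{i^2}\right).
\]
In particular $\Delta>1$, so $M=0$ and $D_n\asymp J$. By (\ref{eq:gup}), $g(a,a')\le e^{-xk/i}$. This gives $D_n\le Cke^{-x}$, and shows that the pairs with $i<k/2$ contribute at most $ke^{-2x}$ to $J$.

Let $x\le k$ and $i\ge k/2$. Then $|\Delta^2-xk/i|\le C$ and $\Delta^4/n\le C$, while $a+a'\le4/k\le2/3$. Hence $\kappa^n\asymp e^{-xk/i}$. Also $\ln\rho\asymp1/k$ and $(n^2aa')^{1/4}\asymp k\sqrt x$. By (\ref{eq:gform}), $g(a,a')\asymp x^{-1/2}e^{-xk/i}$. With $u=k-i$, the sum of these terms is
\[
 \asymp x^{-1/2}e^{-x}\sum_{1\le u\le k/2}e^{-xu/(k-u)}\asymp k\,x^{-3/2}e^{-x}.
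\]
This proves (\ref{eq:lin}).

The function $x+\frac32\ln x-\ln k$ has derivative in $[1,5/2]$ for $x\ge1$. It is $o(1)$ at $x=\ln k-\frac32\ln\ln k$. The threshold statement follows from (\ref{eq:lin}) for $x\le k$, and from $D_n\le Cke^{-x}$ for $x>k$.
\end{proof}

\section{Summary and Conclusions}

For all i.i.d.\ sources of finite entropy and all $n\ge3$, the decrease from the block entropy to the pattern entropy is within an absolute factor of $M+J$. It is also a sum of local terms, up to any prescribed relative error. Because the errors are relative, the bounds apply to bounded and vanishing decreases as well as to large ones. They gave exact criteria for both behaviors, the geometric pattern entropy up to $O(n^{-1/2})$, the leading Zipf coefficient, and the threshold for the linear distribution. The constants produced by the proofs are large, so the numerical bounds of \cite{s2} may be tighter for particular short blocks. The best constants in (\ref{eq:mult}) remain to be found.

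\end{document}
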